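\documentclass[a4paper,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\allowdisplaybreaks

\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\dom}[1]{\mathcal{#1}}
\newcommand{\Ggraph}{\mathcal{G}}
\newcommand{\Loss}{\bar{H}(\mathbf{X}|\mathbf{Y})}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Amat}{\mathbf{A}}
\newcommand{\Bmat}{\mathbf{B}}
\newcommand{\Zmat}{\mathbf{Z}}

\title{Alphabet Size versus Information Loss in Lumpings of Random Sparse Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many output symbols a lumping of a sparse $N$-state Markov chain needs if it may lose $N^{-\kappa}$ nats per step. We study chains that move by one of $d$ independent, uniformly random permutations, using the $j$-th with probability $p_j$. The vector $p$ and the exponent $\kappa$ are fixed, and the results hold with probability tending to one as $N$ grows. For $0<\kappa<1$, the smallest alphabet size is within one of $(\sum_j p_j^{1/(1+\kappa)})^{(1+\kappa)/\kappa}$. For $\kappa\ge1$, it equals $(\sum_j p_j^{1/(2\kappa)})^2$ up to a factor depending only on $\kappa$. For equally likely transitions, the latter expression is $d^{2-1/\kappa}$.
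\end{abstract}

\section{Introduction}

A lumping shrinks the alphabet of a Markov chain by merging states. If the chain is sparse, the neighbouring samples may reveal which of the merged states occurred, and little or no information is lost. Geiger and Hofer-Temmel~\cite{GHT} construct lossless lumpings from clique partitions of a characteristic graph. To reduce the alphabet further, they ignore transitions of probability at most $\varepsilon$. With $N$ states and $M$ output symbols, they bound the resulting information loss rate by $(N-M)\varepsilon(1-\log\varepsilon)$ \cite[Prop.~3]{GHT}.

For a large chain with fixed transition probabilities, this bound is small only if no transition is ignored. Yet a large state space should help, since two trajectories that have separated rarely meet again. This leads to our question: \emph{for a typical sparse chain, how many symbols are needed to make the loss decay like $N^{-\kappa}$?}

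The closest earlier results concern zero loss. Geiger and Temmel~\cite[Thm.~1]{GT14} show that a lumping loses information exactly if two realizable trajectories with the same image split and merge again. From one such pair they obtain an explicit lower bound on the loss. They also show that a lossless lumping needs at least $\lambda$ symbols, where $\lambda$ is the spectral radius of the adjacency matrix~\cite{GT13}. The same obstruction is called a diamond in symbolic dynamics~\cite{LM}, and it governs the trackability of coloured graphs~\cite{CCDKR}. A colouring problem related to that of~\cite{GHT}, for powers of undirected random graphs, is treated in~\cite{FKRSV}. To our knowledge, the decay of the smallest achievable loss with $N$ has not been determined.

Section~\ref{sec:prel} introduces our model, a fixed mixture of random permutations. In Section~\ref{sec:small}, we find the required alphabet size for $\kappa<1$ to within one symbol. Here, a random lumping suffices. Section~\ref{sec:large} contains the main result: for $\kappa\ge1$, a different formula gives the alphabet size up to a factor depending only on $\kappa$. The upper bound removes the most probable split-merge pairs from a random lumping. The lower bound covers all deterministic lumpings, including those tailored to the chain, and can exceed $\lambda$ by a power of $\lambda$. Section~\ref{sec:coding} relates both formulas to error exponents of trellis codes. The proofs are collected in Section~\ref{sec:proofs}.

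We do not determine the best constant factor for $\kappa\ge1$. Degrees growing with $N$ and time-varying lumping functions are also left for future work.

\section{Preliminaries on Random Sparse Markov Chains}
\label{sec:prel}

Logarithms are natural. Fix $d\ge2$ and a probability vector $p=(p_1,\dots,p_d)$ with positive entries. Let $\pi_1,\dots,\pi_d$ be independent, uniformly random permutations of $\dom{X}:=\{1,\dots,N\}$. Given these, $\mathbf{X}=(X_t)_{t\ge0}$ is the Markov chain with
\begin{equation}
 P_{x,x'}:=\sum_{j:\,\pi_j(x)=x'}p_j
\end{equation}
and uniformly distributed $X_0$. The transition matrix is doubly stochastic, so $\mathbf{X}$ is stationary. A related ensemble with prescribed row weights appears in~\cite{BCS}.

The \emph{transition graph} $\Ggraph$ has an arc $(x,j)$ with \emph{label} $j$ from $x$ to $\pi_j(x)$, for all $x$ and $j$. A \emph{path} of length $\ell$ is specified by its initial state and a word $w$ of $\ell$ labels. It may repeat states. Its \emph{weight} is $p(w):=\prod_t p_{w_t}$, and its sequence of $\ell+1$ states is its \emph{trajectory}.

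A \emph{lumping} is a function $g{:}\ \dom{X}\to\{1,\dots,M\}$, which may depend on the permutations. We call $g(x)$ the \emph{colour} of $x$. With $Y_t:=g(X_t)$, the \emph{information loss rate} is
\begin{equation}
 \Loss:=\lim_{k\to\infty}\frac1k H(X_0^k|Y_0^k)\,.
\end{equation}
Entropies are computed for given permutations and given $g$.

\begin{definition}
For $\kappa>0$, let $M_N(\kappa)$ be the smallest $M$ for which some lumping satisfies $\Loss\le N^{-\kappa}$.
\end{definition}

Each state shares a predecessor with at most $d(d-1)$ others. A greedy clique partition in the method of~\cite{GHT} therefore gives $M_N(\kappa)\le d^2-d+1$.

\begin{definition}
Let $S_\beta:=\sum_j p_j^\beta$ and
\begin{equation}\label{eq:F}
 F(\kappa):=
 \begin{cases}
  \bigl(S_{1/(1+\kappa)}\bigr)^{(1+\kappa)/\kappa}, & 0<\kappa\le1,\\[2pt]
  \bigl(S_{1/(2\kappa)}\bigr)^2, & \kappa\ge1.
 \end{cases}
\end{equation}
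\end{definition}

The two expressions agree at $\kappa=1$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $N\to\infty$, with $p$ and $\kappa$ fixed.

\section{Lumpings with Loss Above $1/N$}
\label{sec:small}

Given its two endpoints and its lumped image, a trajectory of length $\ell$ falls into one of at most $N^2M^\ell$ groups. A family of trajectories larger than this causes a loss. For $\kappa<1$, this counting argument determines the answer. In Section~\ref{proof:small}, we prove

\begin{prop}\label{prop:small}
For fixed $p$ and $0<\kappa<1$, w.h.p.
\begin{equation}
 F(\kappa)\le M_N(\kappa)\le F(\kappa)+1\,.
\end{equation}
The upper bound is achieved by colouring the states independently and uniformly with $\lfloor F(\kappa)\rfloor+1$ colours.
\end{prop}

Thus, $M_N(\kappa)=\lceil F(\kappa)\rceil$ w.h.p.\ whenever $F(\kappa)$ is not an integer.

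\begin{example}
If $p$ is uniform, then $F(\kappa)=d$ for all $\kappa\le1$. Hence, $d+1$ symbols achieve every exponent below one.
\end{example}

\section{Lumpings with Loss at Most $1/N$}
\label{sec:large}

A single split-merge pair of bounded length already causes a loss of order $1/N$. To reach larger exponents, we start with a random lumping and list its most probable split-merge pairs. These form small clusters, and one additional bit per state destroys all of them. Section~\ref{proof:upper} shows

\begin{prop}\label{prop:upper}
For fixed $p$ and $\kappa\ge1$, w.h.p.
\begin{equation}
 M_N(\kappa)\le 2F(\kappa)+2\,.
\end{equation}
\end{prop}

No choice of lumping improves on this by more than a constant factor. This is the content of the following converse, proved in Sections~\ref{proof:lower} and~\ref{proof:mixing}.

\begin{prop}\label{prop:lower}
There is an absolute constant $K$ with the following property. For each $\kappa\ge1$, there is a number $F_0(\kappa)$ such that, for every fixed $p$ with $F(\kappa)\ge F_0(\kappa)$, w.h.p.
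\begin{equation}
 M_N(\kappa)\ge F(\kappa)/K\,.
\end{equation}
\end{prop}

If $F(\kappa)<F_0(\kappa)$, then $M_N(\kappa)\ge1>F(\kappa)/F_0(\kappa)$. As $F(\kappa)\ge1$, we obtain

\begin{cor}\label{cor:main}
For each $\kappa\ge1$, there is a $c_\kappa>0$ such that, for all fixed $d$ and $p$, w.h.p.
\begin{equation}
 c_\kappa\le\frac{M_N(\kappa)}{\bigl(\sum_j p_j^{1/(2\kappa)}\bigr)^2}\le4\,.
\end{equation}
\end{cor}

\begin{example}
For uniform $p$ and fixed $\kappa\ge1$, the required alphabet size is of order $d^{2-1/\kappa}$. A loss of $N^{-2}$ takes order $d^{3/2}$ symbols, whereas $\lambda=d$.
\end{example}

\begin{example}
Let $p=(1-k\varepsilon,\varepsilon,\dots,\varepsilon)$ have $k$ rare transitions, with $k\varepsilon\le1/2$. For fixed $\kappa\ge1$, the required alphabet size is of order $1+k^2\varepsilon^{1/\kappa}$. The rare transitions thus cost a bounded number of symbols precisely if $\varepsilon$ is at most of order $k^{-2\kappa}$. Unlike the threshold required by the bound in~\cite[Prop.~3]{GHT}, this one does not shrink with $N$.
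\end{example}

\begin{example}\label{ex:debruijn}
Proposition~\ref{prop:lower} fails for some structured permutations. On $\dom{X}=\mathbb{Z}_d^k$, let $\pi_j(x_1,\dots,x_k):=(x_2,\dots,x_k,x_1+j)$. The last coordinate and the previous state determine the current state. Hence, $d$ symbols give zero loss for every $p$.
\end{example}

\section{A Coding Perspective on the Two Regimes}
\label{sec:coding}

In terms of the R\'enyi entropy $H_\beta(p):=(\log S_\beta)/(1-\beta)$, equation~\eqref{eq:F} reads
\begin{equation}
 \log F(\kappa)=
 \begin{cases}
  H_{1/(1+\kappa)}(p), & \kappa\le1,\\
  (2-1/\kappa)\,H_{1/(2\kappa)}(p), & \kappa\ge1.
 \end{cases}
\end{equation}
As $\kappa\to0$, this tends to the Shannon entropy of $p$.

A lumping can be viewed as a time-invariant trellis code for the label sequence, with constraint length proportional to $\log N$. The first regime is then the counterpart of Viterbi's error exponent~\cite{Viterbi} and of the Pareto exponent of sequential decoding~\cite{JB,Arikan}. Our proof of Proposition~\ref{prop:small} adapts these classical arguments. The second regime is the counterpart of the expurgated exponent~\cite{Gallager,Merhav}.

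For a general channel, it is not known whether the expurgated exponent is tight at positive rates. In our problem the trellis is given and only its colouring can be designed, which leaves $M^N$ choices. We show that each choice with too few symbols succeeds with a probability far below $M^{-N}$. By Example~\ref{ex:debruijn}, the converse cannot follow from an inequality that involves only $N$, $M$, and $p$ and holds for all permutations.

\section{Proofs}
\label{sec:proofs}

We assume that $N$ is large. Unless stated otherwise, $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$ and may depend on all fixed parameters. Connectivity, degrees, and cycles of subgraphs of $\Ggraph$ ignore the direction of arcs, and a loop adds two to the degree. A graph with $v$ vertices and $e$ arcs has \emph{excess} $e-v$. We often use that $e$ distinct arcs have prescribed heads with probability at most $(N-e)^{-e}$.

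\subsection{Three Lemmas}

\begin{lem}\label{lem:loss}
(a) If $X_1$ can be estimated from $(X_0,Y_1^L)$, for some $L$, with error probability at most $N^{-\kappa-\epsilon}$, where $\epsilon>0$ is fixed, then $\Loss\le N^{-\kappa}$.

(b) Let $\dom{A}$ be a set of trajectories of length $\ell$, each of probability at least $\zeta$. If each member shares both endpoints and its lumped image with another member, then $\Loss\ge\zeta|\dom{A}|(\log2)/(2\ell)$.
\end{lem}

\begin{proof}
The chain rule and stationarity give $\Loss\le H(X_1|X_0,Y_1^L)$. Fano's inequality yields (a).

For (b), condition additionally on $X_0,X_\ell,X_{2\ell},\dots$. By the Markov property, the segments between these times become independent, each depending only on its own endpoints and image. Hence, $\ell\Loss\ge H(X_0^\ell|X_0,X_\ell,Y_0^\ell)$. At least half of the members of $\dom{A}$ have conditional probability at most $1/2$ given their endpoints and image. Each of these contributes at least $\zeta\log2$.
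\end{proof}

The next two lemmas use path counting in the style of~\cite{BS} and the absence of nearby short cycles, as in~\cite{Bordenave}. Let $h:=\lfloor\log N/(4\log 2d)\rfloor$. Let $\dom{T}$ be the event that every connected subgraph of $\Ggraph$ with at most $3h$ arcs has excess at most zero.

\begin{lem}\label{lem:tangle}
The event $\dom{T}$ holds w.h.p. On $\dom{T}$, a trajectory of length $O(\log N)$ belongs to $O(1)$ paths, and a subgraph with $O(\log N)$ vertices contains $(\log N)^{O(1)}$ paths of length $O(\log N)$.
\end{lem}

\begin{proof}
A connected graph of positive excess contains a connected subgraph of excess one and minimum degree at least two. There are $O(e^2)$ such multigraphs with $e$ edges, each with at most $(2d)^e$ orientations and labellings. Each of these has at most $N^{e-1}(N-e)^{-e}\le2/N$ expected copies for $e\le3h$. As $(2d)^{3h}\le N^{3/4}$, the first claim follows.

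On $\dom{T}$, at most two paths have given endpoints and a given length not exceeding $h$. Indeed, three such paths would span a connected graph with at most one cycle. If there is a directed cycle, paths with the same endpoints differ by full turns and so have different lengths. Otherwise, the paths repeat no vertex, and there are at most two. The remaining claims follow by cutting a path into $O(1)$ pieces of length at most $h$.
\end{proof}

Two paths of equal length are \emph{partners} if, at every time other than the first and the last, they occupy distinct states of equal colour. A tuple of paths is \emph{matched} if each of its paths has a partner in the tuple. Its excess is that of the union of its paths.

\begin{lem}\label{lem:count}
Let the colouring either be uniformly random with $M$ colours and independent of $\Ggraph$, or be deterministic with all colour classes of size at most $N/M$. Fix $\beta>0$ and integers $u\ge1$ and $\chi_0$, and put
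\begin{equation}
 \theta:=\max\bigl\{S_\beta/\sqrt M,\ \max\nolimits_j p_j^\beta\bigr\}\,.
\end{equation}
Prescribe $u$ positive lengths with sum $k=O(\log N)$. Then
\begin{equation}
 \Ex\Bigl[1_{\dom{T}}\sum\prod_{i=1}^u p(w^{(i)})^\beta\Bigr]
 \le\theta^kN^{-\chi_0+o(1)}\,,
\end{equation}
where the sum is over all matched $u$-tuples with these lengths and excess at least $\chi_0$, and $w^{(i)}$ is the word of the $i$-th path.
\end{lem}

\begin{proof}
The \emph{shape} of a tuple records which of its states coincide and which of its arcs coincide. Consider shapes of excess $\chi\ge-u$ that can occur on $\dom{T}$, and traverse the paths in order. A step is a \emph{discovery} if it leads to a new vertex, a \emph{coincidence} if it uses a new arc to an old vertex, and a \emph{repeat} otherwise. There are at most $\chi+u$ coincidences. Within a path, a repeat never directly follows a discovery. Hence, there are at most $\chi+2u$ maximal runs of repeats. Each initial vertex and each coincidence can be specified in $(\log N)^{O(1)}$ ways. By Lemma~\ref{lem:tangle}, so can each run. The number of shapes is thus at most $(\log N)^{A(\chi+2u)}$, for a constant $A$.

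Fix a shape with $v$ vertices and $e=v+\chi$ arcs, and one of the at most $u^u$ assignments of partners. All but $2u$ vertices must have the colour of a specified other vertex. These constraints have at most $v/2+u$ connected classes. For both kinds of colouring, the expected number of placements of the vertices that satisfy them is therefore at most $N^vM^{u-v/2}$.

Summing the weights over the labels of the arcs gives at most $S_\beta^e\theta^{k-e}\le\theta^kM^{e/2}$. The arcs are present with probability at most $2N^{-e}$. The contribution of the shape and the assignment is at most $2M^u\theta^k(\sqrt M/N)^\chi$. Summing over shapes and over $\chi\ge\chi_0$ proves the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:small}}
\label{proof:small}

\emph{Lower bound.} Let $M<F(\kappa)$, $\beta:=1/(1+\kappa)$, and $q_j:=p_j^\beta/S_\beta$. Direct computation gives $H(q)-D(q\|p)/\kappa=\log F(\kappa)$. Hence, there is a $c>0$ with
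\begin{equation}
 c\,(H(q)-\log M)>1\quad\text{and}\quad c\,D(q\|p)<\kappa\,.
\end{equation}
Put $\ell:=\lceil c\log N\rceil$. A type class of length $\ell$ closest to $q$ contains $\exp(\ell H(q)+o(\ell))$ words, each of weight $\exp(-\ell H(q)-\ell D(q\|p)+o(\ell))$. On $\dom{T}$, they yield $N\exp(\ell H(q)+o(\ell))$ trajectories. For any lumping, at most $N^2M^\ell$ of these, a vanishing fraction, are singled out by their endpoints and image. Lemma~\ref{lem:loss}(b), applied to the others, gives $\Loss\ge N^{-cD(q\|p)+o(1)}>N^{-\kappa}$.

\emph{Upper bound.} Let $M>F(\kappa)$ and colour at random. Choose $\kappa<\rho<1$ with $M>F(\rho)$. Put $\beta:=1/(1+\rho)$ and $B:=S_\beta^{1/\rho}$, so that $\vartheta:=S_\beta B/M<1$. Choose $L=O(\log N)$ with $\vartheta^L\le1/N$.

Give a word $w$ of length $\ell$ the score $\sigma(w):=p(w)^\beta B^\ell$. Among the paths consistent with $(X_0,Y_1^L)$, the decoder selects one that maximizes the smallest score of a non-empty prefix. It outputs the state of that path at time one. Let $W_1^L$ be the iid labels generating $\mathbf{X}$, and let $\sigma_*$ be their smallest prefix score. Since $1-\beta\rho=\beta$, we have $\Ex\,\sigma(W_1^\ell)^{-\rho}=1$ for each $\ell$. Hence, $\Ex\,\sigma_*^{-\rho}\le L$.

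We average over $\Ggraph$, the colouring, and the true path. With probability $1-O(L^2/N)$, the true path repeats no state. Condition on such a path. If the decoder errs, there is a word $w$ of some length $\ell\le L$, with $w_1\ne W_1$ and $\sigma(w)\ge\sigma_*$, whose path from $X_0$ has the following properties. At times $1,\dots,\ell-1$, it avoids all states of the true path and shows the true colours. Moreover, it is on the true path at time $\ell$, unless $\ell=L$.

There are at most $(S_\beta B)^\ell/\sigma_*$ candidate words of length $\ell$. The arc by which a candidate first hits the true path has not been exposed before. This hit thus has probability at most $(L+1)/(N-2L)$. Given both paths, the colours agree with probability $M^{1-\ell}$. The conditional error probability is therefore at most
\begin{equation}
 \frac{M}{\sigma_*}\Bigl(\frac{L+1}{N-2L}\sum_{\ell\ge1}\vartheta^\ell+\vartheta^L\Bigr)
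 =O\Bigl(\frac{L}{N\sigma_*}\Bigr)\,.
\end{equation}
Using $\min\{1,x\}\le x^\rho$, the average error probability is at most $N^{-\rho+o(1)}$. Markov's inequality and Lemma~\ref{lem:loss}(a) complete the proof.\qed

\subsection{Proof of Proposition~\ref{prop:upper}}
\label{proof:upper}

Let $M:=\lfloor F(\kappa)\rfloor+1$, and let $g_0$ be a uniformly random colouring with $M$ colours. Choose $0<\beta<1/(2\kappa)$ with $S_\beta^2<M$, and put $\epsilon:=1-2\beta\kappa>0$. In Lemma~\ref{lem:count}, we then have $\theta<1$. Choose $L=O(\log N)$ with $\theta^{2L}\le N^{-\kappa-1}$.

A \emph{split} is an ordered pair of partners with a common initial state and length between $2$ and $L$. It is a \emph{diamond} if the final states also agree. If its words are $w$ and $w'$, let $\omega:=\sqrt{p(w)p(w')}$. A diamond is \emph{heavy} if $\omega\ge N^{-\kappa}$, and \emph{light} otherwise. The graph of a diamond is connected and has minimum degree at least two, so its excess is non-negative. Any split has excess at least $-1$.

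Every split satisfies $\omega\le\omega^{2\beta}$, and a light diamond satisfies $\omega\le N^{1-\kappa-\epsilon}\omega^{2\beta}$. By Lemmas~\ref{lem:tangle} and~\ref{lem:count} and Markov's inequality, w.h.p.
\begin{equation}\label{eq:light}
 \frac1N\sum_{\substack{\text{light}\\\text{diamonds}}}\omega
 +\frac1N\sum_{\substack{\text{splits of}\\\text{length }L}}\omega
 \le N^{-\kappa-\epsilon/2}\,.
\end{equation}
Fix an integer $z>1/\epsilon$. A heavy diamond has $\omega^{2\beta}\ge N^{-(1-\epsilon)}$. By Lemma~\ref{lem:count}, the expected number on $\dom{T}$ of $z$-tuples of heavy diamonds with excess at least $z-1$, repetitions allowed, is at most $N^{(1-\epsilon)z-(z-1)+o(1)}=o(1)$. From now on, assume that there is no such tuple, and that $\dom{T}$ and~\eqref{eq:light} hold.

\emph{Heavy diamonds form small clusters.} Suppose that a diamond meets a connected graph and is not contained in it. Adding the diamond increases the excess, because each new vertex has degree at least two and some new arc has an old endpoint. Build a component of the union of all heavy diamonds by such additions. After $i$ diamonds, the excess is at least $i-1$. Hence, the component is a union of fewer than $z$ diamonds, and its excess is less than $z-1$. It has $O(\log N)$ vertices and at most $z$ vertex-disjoint cycles. By Lemma~\ref{lem:tangle}, it contains $(\log N)^{O(1)}$ diamonds.

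\emph{One bit destroys a cluster.} Assign independent fair bits to the states of a component. A diamond is destroyed if its two paths see different bits at some time.

By $\dom{T}$, the graph of a diamond with at most $h$ distinct arcs is a cycle, and distinct cycles of this kind are vertex-disjoint. The initial state is the only vertex of the cycle without an incoming arc. The cycle thus determines the two states at time one. Hence, all these diamonds are destroyed with probability at least $2^{-z}$.

Any other diamond has at least $h/d$ vertices and survives with probability at most $2^{1-h/(2d)}=N^{-\Omega(1)}$. The probability that one of them survives is $o(1)$. Some assignment therefore destroys all diamonds of the component. Choose such an assignment for each component and extend it arbitrarily to $g_1{:}\ \dom{X}\to\{0,1\}$.

\emph{Decoding.} The lumping $g:=(g_0,g_1)$ uses at most $2M$ symbols and has no heavy diamond. The decoder selects a path of largest weight consistent with $(X_0,Y_1^L)$. Suppose that its state at time one differs from $X_1$. Cut the true and the selected path at the first later time at which their states agree, or at time $L$ if there is none. The result is a light diamond or a split of length $L$.

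Its true word $w$ and selected word $w'$ satisfy $p(w')\ge p(w)$, since otherwise exchanging the prefixes would improve the selected path. The true prefix thus has probability $p(w)/N\le\omega/N$. Hence, \eqref{eq:light} bounds the error probability, and Lemma~\ref{lem:loss}(a) applies.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}
\label{proof:lower}

Put $\alpha:=1/(2\kappa)$, $K:=25600$, and $M:=\lfloor S_\alpha^2/K\rfloor$. By the choice of $F_0(\kappa)$, we may assume that $M$ is large in terms of $\kappa$. We show that w.h.p.\ every lumping with at most $M$ symbols loses more than $N^{-\kappa}$.

Let $s:=\lfloor N/(2M)\rfloor$. A \emph{cell system} is a list of $M$ disjoint sets of $s$ states each. There are at most $(M+1)^N$ cell systems. Every lumping is constant on each cell of some system, since $\sum_y\lfloor|g^{-1}(y)|/s\rfloor\ge N/s-M\ge M$.

Given a cell system, we use a graph on pairs of states, cf.~\cite{JuB}. Let $\dom{Q}$ be the set of ordered pairs of distinct states in a common cell, and let $n:=|\dom{Q}|=Ms(s-1)$. A subset of $\dom{Q}$ is \emph{large} if it has at least $n/2$ elements. For label sets $J$ and $J'$, a \emph{$(J,J')$-step} from $(a,b)\in\dom{Q}$ to $(a',b')\in\dom{Q}$ consists of an arc $a\to a'$ with label in $J$ and an arc $b\to b'$ with label in $J'$. Let $f(J,J')$ be the smallest number of such steps from one large set to another. Section~\ref{proof:mixing} proves

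\begin{lem}\label{lem:mixing}
There are absolute constants $C_0$ and $M_0$ such that the following holds. Let $M\ge M_0$ and $m:=\lceil C_0\sqrt M\rceil$, and let $I,I'$ be disjoint sets of $m$ labels each. For large $N$ and any given cell system, $\Ex f(I,I')\ge m^2s^2/20$.
\end{lem}

We also use two known inequalities. The first is the martingale bound for permutations, going back to Maurey~\cite{Maurey}. If exchanging two values of $\pi_j$ changes a function $\varphi$ of the permutations by at most $c_j$, then
\begin{equation}\label{eq:azuma}
 \Pr(|\varphi-\Ex\varphi|\ge t)\le2\exp\Bigl(-\frac{t^2}{2N\sum_jc_j^2}\Bigr)\,.
\end{equation}
The second is due to Carlen, Lieb, and Loss~\cite{CLL}. For a uniform permutation $\pi$ and functions $\varphi_x\ge0$ on $\dom{X}$,
\begin{equation}\label{eq:CLL}
 \Ex\prod_x\varphi_x(\pi(x))\le\prod_x\Bigl(\frac1N\sum_a\varphi_x(a)^2\Bigr)^{1/2}\,.
\end{equation}

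\emph{Step 1: A family of words.} Let $r:=\lceil36\sqrt{M\log M}\rceil$. By H\"older's inequality, any $k$ labels contribute at most $k^{1-\alpha}$ to $S_\alpha$. Since $S_\alpha\ge\sqrt{KM}$ and $M$ is large, $d>2r$. We reserve the labels $1,\dots,2r$ for Step~4.

Sort the other labels into classes $J_i:=\{j{:}\ \rho_i<p_j\le2\rho_i\}$, where $\rho_i:=2^{-i-1}$ and $i\ge0$. Note that $|J_i|<1/\rho_i$. We \emph{retain} $J_i$ if $|J_i|\ge2m(i+1)^2$. The labels not retained contribute to $S_\alpha$ at most
\begin{equation}
 (2r)^{1-\alpha}+\sum_{i\ge0}\min\{2^{i+1},2m(i+1)^2\}\,2^{-i\alpha}\,.
\end{equation}
Splitting the sum at $i=\log_2m$ bounds it by $m^{1-\alpha}\log^2m$ times a constant depending only on $\kappa$. For large $M$, the total is at most $\sqrt M\le S_\alpha/2$. With sums now running over retained classes,
\begin{equation}\label{eq:retained}
 S':=\sum_i|J_i|\rho_i^\alpha\ge\frac{S_\alpha}4
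 \quad\text{and}\quad
 \sum_i\frac1{|J_i|}\le\frac1m\,.
\end{equation}

Let $q_i:=|J_i|\rho_i^\alpha/S'$ and $\eta:=-\sum_iq_i\log\rho_i\ge\log m$. Choose $0<\kappa'<\kappa$ and $0<\epsilon<1$ such that
\begin{equation}\label{eq:slack}
 \kappa'/\kappa+\kappa'(\log2)/\eta>1+2\epsilon\,,
\end{equation}
and put $\ell:=\lfloor\kappa'(\log N)/\eta\rfloor$. A word of $\ell$ retained labels, from classes $i_1,\dots,i_\ell$, is \emph{admissible} if $|\ell\eta+\sum_t\log\rho_{i_t}|\le\ell^{2/3}$. Classes drawn iid from $q$ meet this condition with probability tending to one. Since $|J_i|=S'q_i\rho_i^{-\alpha}$, the set $\dom{W}$ of admissible words satisfies
\begin{equation}\label{eq:words}
 |\dom{W}|=(S')^\ell N^{\alpha\kappa'+o(1)},\quad
 \min_{w\in\dom{W}}p(w)\ge N^{-\kappa'+o(1)}\,.
\end{equation}

An \emph{admissible walk} is a sequence of $\ell$ consecutive steps in $\dom{Q}$ whose two words are both admissible. Write $\mathbf{u}\leadsto\mathbf{v}$ if such a walk leads from $\mathbf{u}\in\dom{Q}$ to $\mathbf{v}\in\dom{Q}$. Steps~2 and~3 show that w.h.p., for all cell systems and all large $U,V\subseteq\dom{Q}$,
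\begin{equation}\label{eq:dense}
 |\{(\mathbf{u},\mathbf{v})\in U\times V{:}\ \mathbf{u}\leadsto\mathbf{v}\}|\ge N^{3+\epsilon}\,.
\end{equation}

\emph{Step 2: One cell system.} Fix a cell system. Let $\dom{E}$ be the event that the retained permutations have the following properties.
\begin{enumerate}
\item[(i)] $f(J,J')\ge|J||J'|s^2/400$ for all retained classes $J,J'$.
\item[(ii)] For each label, at most $2s^2/N$ arcs lead from any given cell to any given cell.
\item[(iii)] At most $N^3$ ordered pairs of distinct admissible walks have the same start and the same end.
\end{enumerate}
We claim that $\dom{E}$ holds w.h.p.

For (i), choose $\lfloor|J|/(2m)\rfloor$ blocks of $m$ labels in $J$ and $\lfloor|J'|/(2m)\rfloor$ such blocks in $J'$, all disjoint. Summing Lemma~\ref{lem:mixing} over pairs of blocks gives $\Ex f(J,J')\ge|J||J'|s^2/320$. Exchanging two values of a permutation changes $f(J,J')$ by $O(N)$, so~\eqref{eq:azuma} yields (i). The counts in (ii) are hypergeometric with mean $s^2/N\to\infty$, so (ii) holds w.h.p.

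For (iii), apply Lemma~\ref{lem:count} with $\beta=\alpha$, taking the cells and the remaining single states as colour classes. Here $1\le\theta\le\sqrt{2K}$. As $\eta\ge\log m$ and $M$ is large, $\theta^{4\ell}\le N^{1/4}$. Every admissible word has $p(w)^\alpha\ge N^{-1/2}$.

Two distinct paths with common endpoints span a connected graph containing a cycle. If two walks as in (iii) differ in both coordinates, they thus form a matched $4$-tuple of excess at least zero. If they differ in one coordinate only, they form a matched triple of excess at least $-1$. On $\dom{T}$, the expected number of pairs is at most
\begin{equation}
 \bigl(N^{4/2}+N^{3/2}\cdot N\bigr)N^{1/4+o(1)}=o(N^3)\,.
\end{equation}
This proves the claim.

\emph{Step 3: All cell systems.} We amplify the probability by a blowing-up argument, cf.~\cite{AGK}. Define the distance between two choices $\pi,\pi'$ of the retained permutations as
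\begin{equation}
 \sum_{J\text{ retained}}\frac{|\{(x,j){:}\ j\in J,\ \pi_j(x)\ne\pi'_j(x)\}|}{|J|N}\,.
\end{equation}
Let $\varphi$ be the distance from $\pi$ to $\dom{E}$. It is bounded and vanishes w.h.p., so $\Ex\varphi=o(1)$. Inequality~\eqref{eq:azuma} applies with $c_j=2/(|J|N)$ for $j\in J$. With $\delta:=1/3200$ and~\eqref{eq:retained}, it gives
\begin{equation}
 \Pr(\varphi>\delta)\le2\exp(-\delta^2mN/32)\le M^{-2N}\,,
\end{equation}
since $M$ is large. Hence, w.h.p., $\varphi\le\delta$ for all cell systems.

We deduce~\eqref{eq:dense} from $\varphi\le\delta$. Take $\pi'\in\dom{E}$ within distance $\delta$, and keep only the arcs common to $\pi$ and $\pi'$. Property (iii) persists. By (ii), at most $4\delta|J||J'|s^2$ of the $(J,J')$-steps of $\pi'$ disappear. By (i), at least $|J||J'|s^2/800\ge n|J||J'|/(800M)$ remain from any large set to any large set.

Fix two admissible class sequences $(i_t)$ and $(i'_t)$, and let $D_t:=|J_{i_t}||J_{i'_t}|/(800M)$. Form a network with layers $0,\dots,\ell$, each a copy of $\dom{Q}$. Join layer $t-1$ to layer $t$ by the remaining $(J_{i_t},J_{i'_t})$-steps, each with capacity $1/(nD_t)$. Consider a cut separating $U$ in layer $0$ from $V$ in layer $\ell$. Let $t<\ell$ be maximal such that the source side is large in layer $t$. The sink side is then large in layer $t+1$, so the cut has capacity at least one. By the max-flow min-cut theorem, there is a unit flow from $U$ to $V$.

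Consider the Markov walk that follows this flow proportionally. Its $t$-th step takes each value with probability at most $1/(nD_t)$, and so has entropy at least $\log(nD_t)$. The entropy of the walk is the sum of the entropies of its $\ell$ steps, minus those of its $\ell-1$ interior vertices. It is thus at least $\log n+\sum_t\log D_t$, and there are at least $n\prod_tD_t$ walks.

Now sum over the class sequences. By~\eqref{eq:retained}, we have $(S')^2/(800M)\ge2$. By~\eqref{eq:slack} and~\eqref{eq:words}, the number of admissible walks from $U$ to $V$ is at least
\begin{equation}
 \frac{n|\dom{W}|^2}{(800M)^\ell}\ge2^\ell N^{2+\kappa'/\kappa+o(1)}\ge N^{3+2\epsilon}\,.
\end{equation}
By (iii), they have at least $N^{3+2\epsilon}-N^3$ distinct pairs of endpoints. This proves~\eqref{eq:dense}.

\emph{Step 4: Splitting and merging.} A state $x$ \emph{splits into} $R\subseteq\dom{Q}$ if $(\pi_i(x),\pi_j(x))\in R$ for some $i\le r<j\le2r$. It \emph{merges} $R$ if the same holds for the inverse permutations. We claim that, for a given large $R$,
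\begin{equation}\label{eq:split}
 \Pr(\text{at most $N/2$ states split into }R)\le2^NM^{-2N}\,.
\end{equation}
By symmetry, the same bound then holds for merging.

Let $R(a):=\{b{:}\ (a,b)\in R\}$, and call $a$ \emph{rich} if $|R(a)|\ge(s-1)/4$. At least $Ms/3\ge N/7$ states are rich. Draw $a_1,\dots,a_r,b_1,\dots,b_r$ independently and uniformly from $\dom{X}$. Given the earlier draws, $a_i$ is a rich state in a cell not yet visited with probability at least $1/7-r/(2M)\ge1/8$. By the Chernoff bound, this happens at least $r/16$ times, except with probability $\exp(-r/64)$. In that case, $\bigcup_iR(a_i)$ has at least $r(s-1)/64\ge rN/(130M)$ elements. Hence, no $(a_i,b_j)$ lies in $R$ with probability at most
\begin{equation}
 \exp(-r/64)+\exp\bigl(-r^2/(130M)\bigr)\le M^{-8}\,.
\end{equation}
Apply~\eqref{eq:CLL} to the $2r$ permutations, one after the other. It shows that $k$ given states all fail to split into $R$ with probability at most $M^{-4k}$. A union bound over sets of at least $N/2$ states proves~\eqref{eq:split}.

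\emph{Step 5: Conclusion.} We use the fingerprint idea of Kleitman and Winston~\cite{KW}. For a cell system and a set $T\subseteq\dom{Q}$ with $|T|\le N^{1-\epsilon}$, define
\begin{align*}
 Z_T&:=\{\mathbf{v}{:}\ \mathbf{u}\leadsto\mathbf{v}\text{ for some }\mathbf{u}\in T\}\,,\\
 R_T&:=\bigl\{\mathbf{u}{:}\ |\{\mathbf{v}\notin Z_T{:}\ \mathbf{u}\leadsto\mathbf{v}\}|\ge N^{1+\epsilon}\bigr\}\,.
\end{align*}
These sets do not depend on the reserved permutations. There are at most $(M+1)^N\exp(o(N))$ choices of the system and of $T$. By~\eqref{eq:split}, w.h.p.\ every large $R_T$ has a state splitting into it, and every large $Z_T$ is merged by more than $N/2$ states. Assume this and~\eqref{eq:dense}.

Take any lumping with at most $M$ symbols and a system of cells on which it is constant. Start with $T=\emptyset$. If $Z_T$ is not large, then $R_T$ is large, because otherwise~\eqref{eq:dense} would fail for $U=\dom{Q}\setminus R_T$ and $V=\dom{Q}\setminus Z_T$. Thus, $R_T$ contains a pair of states with a common predecessor. Add this pair to $T$. This enlarges $Z_T$ by at least $N^{1+\epsilon}$, so $|T|$ never exceeds $N^{1-\epsilon}$. Repeat until $Z_T$ is large.

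More than $N/2$ states merge $Z_T$. Each of them ends two distinct trajectories of length $\ell+2$ with the same initial state and the same lumped image. By~\eqref{eq:words}, each such trajectory has probability at least $(\min_jp_j)^2N^{-1-\kappa'+o(1)}$. Lemma~\ref{lem:loss}(b) gives $\Loss\ge N^{-\kappa'+o(1)}>N^{-\kappa}$.\qed

\subsection{Proof of Lemma~\ref{lem:mixing}}
\label{proof:mixing}

In this proof, the constants in $O(\cdot)$ are absolute. Let $D:=m^2/M\ge C_0^2\ge1$.

\emph{Symmetrization.} Let $\Amat$ be the adjacency matrix, with multiplicities, of the arcs with labels in $I$. Let $\Bmat:=\Amat-(m/N)\mathbf{1}\mathbf{1}^\top$. Obtain $\tilde\Amat$ from $\Amat$ by giving the arcs independent uniform signs. For every seminorm,
\begin{equation}\label{eq:symm}
 \Ex\|\Bmat\|\le4\,\Ex\|\tilde\Amat\|\,.
\end{equation}
To see this, let $\tau$ be a uniformly random product of $\lfloor N/2\rfloor$ disjoint transpositions, and let $\Amat^\tau$ be the matrix of the permutations $\pi_j\circ\tau$. The average of $\Amat-\Amat^\tau$ over $\tau$ is $\Bmat$ for odd $N$ and $\frac{N}{N-1}\Bmat$ for even $N$. Hence, $\Ex\|\Bmat\|\le\Ex\|\Amat-\Amat^\tau\|$. With unit vectors $\mathbf{e}_x$ and a sum over the transpositions $\{x,x'\}$ of $\tau$,
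\begin{equation*}
 \Amat-\Amat^\tau=\sum_{j\in I}\sum_{\{x,x'\}}(\mathbf{e}_x-\mathbf{e}_{x'})(\mathbf{e}_{\pi_j(x)}-\mathbf{e}_{\pi_j(x')})^\top\,.
\end{equation*}
Exchanging $\pi_j(x)$ and $\pi_j(x')$ preserves the distribution and negates one term. We may thus give the terms independent signs. Expanding the products yields four sums. Each is distributed like $\tilde\Amat$ with some rows set to zero, which is a conditional expectation of $\tilde\Amat$. Jensen's inequality gives~\eqref{eq:symm}.

\emph{The main term.} Consider the arcs with labels in $I'$ and both ends in cells. Delete every arc that shares its tail and the cell of its head with another such arc. Delete also every arc that shares its head and the cell of its tail with another. The number $\nu$ of deleted arcs has $\Ex\nu\le2m^2s\le m^2N/M$. Call the remaining set $E'$. For a matrix $\mathbf{C}$ and $U,V\subseteq\dom{Q}$, put
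\begin{equation*}
 \Phi_{U,V}(\mathbf{C}):=\sum_{(b\to b')\in E'}\ \sum_{a:(a,b)\in U}\ \sum_{a':(a',b')\in V}C_{a,a'}\,,
\end{equation*}
and let $\|\mathbf{C}\|_*:=\max_{U,V}|\Phi_{U,V}(\mathbf{C})|$. At least $\Phi_{U,V}(\Amat)$ steps lead from $U$ to $V$.

Define $\Bmat'$ like $\Bmat$, but for $I'$. Let $\|\Bmat'\|_\square$ be the largest absolute sum of the entries of a submatrix. For each $b$, at most $s$ states $a$ have $(a,b)\in\dom{Q}$. Therefore,
\begin{equation*}
 \Phi_{U,V}(\mathbf{1}\mathbf{1}^\top)\ge\frac mN|U||V|-s^2\|\Bmat'\|_\square-s^2\nu\,.
\end{equation*}
By~\eqref{eq:symm}, Hoeffding's inequality, and a union bound over $4^N$ submatrices, $\Ex\|\Bmat'\|_\square=O(\sqrt m\,N)$. Since $n/(sN)\to1/2$, we obtain
\begin{equation}\label{eq:mainterm}
 \frac{\Ex f(I,I')}{m^2s^2}\ge\frac1{16}-o(1)-O\Bigl(\frac1{\sqrt m}\Bigr)-\frac mM-\frac{4\,\Ex\|\tilde\Amat\|_*}{m^2s^2}\,.
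\end{equation}
We show that $\Ex\|\tilde\Amat\|_*=O(nD^{2/3})$, conditionally on $E'$. As $nD\le m^2s^2$, the last term in~\eqref{eq:mainterm} is then $O(D^{-1/3})$. The lemma follows by choosing first $C_0$ and then $M_0$ large.

\emph{Truncation.} Let $\Gamma$ be the bipartite multigraph on two copies of $\dom{Q}$ whose edges are the steps formed by an $I$-arc and an arc of $E'$. An edge inherits the sign of its $I$-arc. By the construction of $E'$, the edges at a vertex of $\Gamma$ use distinct $I$-arcs.

Each degree is dominated by a binomial variable with parameters $m$ and $ms/N$, so $\Ex[\deg(\deg-1)]\le D^2$. Remove all edges at vertices of degree above $\Delta:=\lceil D^{4/3}\rceil$. On average, at most $2nD^2/\Delta\le2nD^{2/3}$ edges are removed. Let $\Zmat$ be the signed $n\times n$ biadjacency matrix of the rest. Then $\|\tilde\Amat\|_*$ is at most $n\|\Zmat\|_{\mathrm{op}}$ plus the number of removed edges. It remains to show that $\Ex\|\Zmat\|_{\mathrm{op}}=O(\sqrt\Delta)$.

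\emph{The trace.} Let $k:=\lfloor(\log N)/3\rfloor$. Averaged over the signs, $\operatorname{tr}(\Zmat\Zmat^\top)^k$ counts the closed walks of length $2k$ from the first copy of $\dom{Q}$ that are \emph{even}, i.e., use each $I$-arc an even number of times. Cancelling immediate reversals leaves an even, closed, non-backtracking walk of some length $2i$. At most $4^k\Delta^{k-i}$ walks reduce to a given one. Indeed, in the universal covering tree, $k-i$ steps move away from the endpoint and all other steps are forced.

Let $\Omega_i$ be the number of even, closed, non-backtracking walks of length $2i$ in $\Gamma$ from the first copy, so that $\Omega_0=n$. For $i\ge1$, project such a walk to the bipartite multigraph of $I$-arcs, with tails on one side and heads on the other. The projection is non-backtracking. It has $e\le i$ edges, $v$ vertices, and cycle rank $z:=e-v+1\ge1$. All vertices except the first have degree at least two, so all degrees are at most $2z+1$. Each step follows an old edge, discovers a vertex, or is one of $z$ steps along a new edge to an old vertex. Hence, the projection has at most $(2z+3)^{2k}k^z$ possible shapes.

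Fix a shape. There are $n$ choices for the initial pair. At each step, the second coordinate is determined by its previous value and the cell of the new first coordinate. Each newly discovered vertex must lie in one of at most $m$ cells, and so has at most $ms$ possible values. There are at most $m^e$ labellings, and the arcs are present with probability at most $(2/N)^e$. The shape thus contributes at most
\begin{equation}
 n(ms)^{v-1}(2m/N)^e\le nD^i(2m/N)^z
\end{equation}
to $\Ex\,\Omega_i$. For large $N$, we have $2mk/N\le\exp(-2k)$. Since $\sum_{z\ge1}(2z+3)\exp(-z)<4$,
\begin{equation}
 \Ex\,\Omega_i\le nD^i\sum_{z\ge1}\bigl((2z+3)\exp(-z)\bigr)^{2k}\le nD^i4^{2k}\,.
\end{equation}
Consequently, $\Ex\|\Zmat\|_{\mathrm{op}}^{2k}\le(k+1)\,n\,8^{2k}\Delta^k$. As $n\le N^2$, taking the $2k$-th root gives $\Ex\|\Zmat\|_{\mathrm{op}}=O(\sqrt\Delta)$.\qed

\begin{thebibliography}{99}

\bibitem{GHT}
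B.~C. Geiger and C.~Hofer-Temmel, ``Graph-based lossless Markov lumpings,'' arXiv:1509.06580, 2015.

\bibitem{GT14}
B.~C. Geiger and C.~Temmel, ``Lumpings of Markov chains, entropy rate preservation, and higher-order lumpability,'' \emph{J. Appl. Probab.}, vol.~51, 2014. Extended version: arXiv:1212.4375.

\bibitem{GT13}
B.~C. Geiger and C.~Temmel, ``Information-preserving Markov aggregation,'' arXiv:1304.0920, 2013.

\bibitem{LM}
D.~Lind and B.~Marcus, \emph{An Introduction to Symbolic Dynamics and Coding}. Cambridge University Press, 1995.

\bibitem{CCDKR}
M.~Chilenski, G.~Cybenko, I.~Dekine, P.~Kumar, and G.~Raz, ``Analytic properties of trackable weak models,'' arXiv:2001.07608, 2020.

\bibitem{FKRSV}
A.~Frieze, R.~J. Kang, A.~Raut, M.~Sweering, and H.~Verbeek, ``Coloring powers of random graphs,'' arXiv:2604.14006, 2026.

\bibitem{BCS}
C.~Bordenave, P.~Caputo, and J.~Salez, ``Cutoff at the `entropic time' for sparse Markov chains,'' arXiv:1611.01079, 2016.

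\bibitem{Viterbi}
A.~J. Viterbi, ``Error bounds for convolutional codes and an asymptotically optimum decoding algorithm,'' \emph{IEEE Trans. Inf. Theory}, vol.~13, pp. 260--269, 1967.

\bibitem{JB}
I.~M. Jacobs and E.~R. Berlekamp, ``A lower bound to the distribution of computation for sequential decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~13, pp. 167--174, 1967.

\bibitem{Arikan}
E.~Ar{\i}kan, ``An inequality on guessing and its application to sequential decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, pp. 99--105, 1996.

\bibitem{Gallager}
R.~G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.

\bibitem{Merhav}
N.~Merhav, ``Error exponents of typical random trellis codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.

\bibitem{BS}
A.~Broder and E.~Shamir, ``On the second eigenvalue of random regular graphs,'' in \emph{Proc. 28th IEEE Symp. Foundations of Computer Science}, 1987, pp. 286--294.

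\bibitem{Bordenave}
C.~Bordenave, ``A new proof of Friedman's second eigenvalue theorem and its extension to random lifts,'' \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, vol.~53, 2020.

\bibitem{JuB}
R.~M. Jungers and V.~D. Blondel, ``Observable graphs,'' arXiv:cs/0702091, 2007.

\bibitem{Maurey}
B.~Maurey, ``Construction de suites sym\'etriques,'' \emph{C. R. Acad. Sci. Paris S\'er. A--B}, vol.~288, 1979.

\bibitem{CLL}
E.~Carlen, E.~H. Lieb, and M.~Loss, ``An inequality of Hadamard type for permanents,'' \emph{Methods Appl. Anal.}, vol.~13, 2006.

\bibitem{AGK}
R.~Ahlswede, P.~G\'acs, and J.~K\"orner, ``Bounds on conditional probabilities with applications in multi-user communication,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~34, pp. 157--177, 1976.

\bibitem{KW}
D.~J. Kleitman and K.~J. Winston, ``On the number of graphs without 4-cycles,'' \emph{Discrete Math.}, vol.~41, pp. 167--172, 1982.

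\end{thebibliography}
\end{document}
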